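# THE NULL SPACE OF THE IDEAL LLE ALIGNMENT MATRIX: GENERIC DIMENSION AND AN ALL-OR-NOTHING THRESHOLD FOR RANDOM SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally linear embedding (LLE) obtains a global parameterization of a $d$-dimensional manifold from the bottom eigenvectors of an alignment matrix. We study the null space of this matrix in the ideal case, in which the local coordinates are exact, every point has at least $d+1$ neighbors, and the weights have minimum norm. For generic parameter vectors we determine its dimension from the directed neighborhood graph. In particular, it consists of affine functions only if and only if there are $d+1$ points that every other point can reach by $d+1$ disjoint paths. We then consider a Poisson sample of mean size $n$ in a cube of dimension $d\ge2$, with $\lfloor c\log n\rfloor$ nearest neighbors, and prove that exact recovery has a sharp threshold $c_d$. With high probability, the null space determines the whole sample up to an affine map when $c>c_d$, and determines no subset of more than $n^{1-\varepsilon}$ points when $c<c_d$. In contrast, local tangent space alignment determines all but $n^{1-\varepsilon}$ points for every $c>0$. Here $\varepsilon>0$ depends on $c$ and $d$.

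**1. Introduction.** Suppose that points $x_i=f(\tau_i)$, $i=1,\dots,N$, lie on a parameterized manifold and that we want to find the parameter vectors $\tau_i\in\mathbb R^d$. Local methods such as LLE [12] and local tangent space alignment (LTSA) [16] record affine relations within small neighborhoods and assemble them into a positive semidefinite alignment matrix. When the relations are exact, every affine function of the parameters is a null vector of this matrix. Any further null vector gives a wrong parameterization that fits the local data perfectly.

Zha and Zhang [15] asked when such null vectors are absent. For LTSA they gave sufficient conditions and separate necessary conditions, and they posed the problem of finding conditions that are both. They also wrote LLE in the same form and suggested that it be analyzed in a similar way. For generic parameter vectors, the LTSA problem is answered by a theorem of Whiteley [14], as Gortler, Gotsman, Liu and Thurston [6] observed.

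Less is known about LLE, which keeps just one relation from each neighborhood. Polito and Perona [11] bounded the number of zero eigenvalues from below when the data split into groups. If the relations may be *chosen freely*, almost every choice works on a $(d+1)$-connected undirected graph [6], and there is a directed counterpart in formation control [8]. LLE makes no free choice, however. Its weights are prescribed by the points, and they satisfy identities that almost all other weights violate. The results of [6, 8] therefore do not apply to the matrix that LLE uses.

We answer two questions about this matrix: 1) what is the dimension of its null space for generic parameter vectors, and 2) how much of a random sample does the null space determine? Section 2 defines the matrices, and section 3 gives two examples. In section 4 we show that certain random walks on the neighborhood graph are limits of LLE weights, which is our main tool. Section 5 answers the first question for every graph with out-degrees at least $d+1$, by a formula that can be evaluated in polynomial time. Section 6 answers the second question for Poisson samples in a cube of dimension $d\ge2$ with $\lfloor c\log n\rfloor$ nearest neighbors, for all $c$ except one critical value. Below this value, a vanishing fraction of bad neighborhoods prevents exact recovery by LLE throughout the sample. The damage to LTSA stays local.

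REMARK. As in the null space analysis of [15], all results concern exact recovery from exact local coordinates. We make no claim about the size of the spectral gap.

NOTATION. We write $V=\{1,\dots,N\}$, $T=[\tau_1,\dots,\tau_N]$ and $D=d+1$. The vector of all ones is $e$, and $\mathcal N(\cdot)$ denotes a null space. The submatrix of $W$ with rows in $F$ and columns in $R$ is $W_{FR}$. We use $|\cdot|$ for cardinality or volume. Paths in a directed graph are directed and may have length zero. Logarithms are natural.

**2. Alignment Matrices of LLE and LTSA.** Each $i\in V$ has a set of neighbors $J_i\subseteq V\setminus\{i\}$. We assume throughout that $|J_i|\ge D$. The *neighborhood graph* $G$ has an arc $i\to j$ for each $j\in J_i$. The boundary of $A\subseteq V$ is
$$\partial A=\Big(\bigcup_{i\in A}J_i\Big)\setminus A .$$

Put $\varphi_j=[1,\tau_j^T]^T$ and $\Gamma_i=\sum_{j\in J_i}\varphi_j\varphi_j^T$. The matrix $\Gamma_i$ is nonsingular exactly when the neighbors of $i$ affinely span $\mathbb R^d$. In that case the equations
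$$\sum_{j\in J_i}p_{ij}=1,\qquad \sum_{j\in J_i}p_{ij}\tau_j=\tau_i \tag{2.1}$$
are solvable, and the solution of minimum Euclidean norm is
$$w_{ij}=\varphi_i^T\Gamma_i^{-1}\varphi_j,\qquad j\in J_i. \tag{2.2}$$
These are the ideal LLE weights. They are invariant under an affine change of the local coordinates. On flat data they are the limit of the usual regularized weights as the regularization tends to zero; see also [5, 7].

We will use one elementary property. Let $\Pi_i$ be the orthogonal projection of $\mathbb R^{J_i}$ onto the vectors $(\ell(\tau_j))_{j\in J_i}$ with $\ell$ affine. Then $w_i=(w_{ij})_{j\in J_i}$ satisfies
$$w_i=\Pi_ip_i\quad\text{for every solution }p_i\text{ of (2.1)}. \tag{2.3}$$

Let $W=(w_{ij})$, with $w_{ij}=0$ for $j\notin J_i$. The LLE alignment matrix is
$$\Phi^{LLE}=(I-W)^T(I-W),$$
so $\mathcal N(\Phi^{LLE})=\mathcal N(I-W)$. The LTSA alignment matrix $\Phi^{LTSA}$ is a sum of orthogonal projections, one for each *section* $\{i\}\cup J_i$. Its null vectors are the vectors that are affine in $\tau$ on every section [15]. Hence
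$$\operatorname{span}([e,T^T])\subseteq\mathcal N(\Phi^{LTSA})\subseteq\mathcal N(\Phi^{LLE}).$$

DEFINITION 2.1. *A method* recovers *a set $X\subseteq V$ if every null vector of its alignment matrix agrees on $X$ with an affine function of $\tau$.*

Thus a method recovers $V$ if and only if its null space is $\operatorname{span}([e,T^T])$.

We call $T$ *generic* if its entries are algebraically independent over $\mathbb Q$. A rational function with rational coefficients that is nonzero somewhere is nonzero at every generic $T$. A sample with a joint density is almost surely generic. Our results therefore apply even when $G$ is computed from the sample itself.

**3. Two Illustrative Examples.** The first example shows that good overlap among the sections is not enough for LLE.

EXAMPLE 1. Let $d=1$, and let $G$ consist of three triangles with one common vertex, all arcs being present in both directions. Take seven distinct parameters. The section of the common vertex contains every point, so LTSA recovers $V$. The LLE equations at the six outer vertices say only that a null vector is affine on each triangle. This leaves four degrees of freedom: the value at the common vertex and three slopes. Only one equation remains, so $\dim\mathcal N(\Phi^{LLE})\ge3$.

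The second example shows that generic points do not give generic weights.

EXAMPLE 2. Suppose that $d+2$ points have the same neighbor set $J$, with $|J|\ge d+2$. By (2.2), their rows of $W$ are linearly dependent for every $T$. For generic $T$ and almost all other solutions of (2.1), these rows are independent.

**4. Random Walks as Limits of LLE Weights.** To show that a minor of $I-W$ is generically nonzero, we need one configuration at which it is nonzero. We will find configurations at which the relevant rows of $W$ are close to transition probabilities. The following sets serve as absorbing states.

DEFINITION 4.1. *A set $R\subseteq V$ is an* anchor set *if from every $i\notin R$ there are $D$ paths to $R$, any two of which share only the vertex $i$.*

By Menger's theorem, $R$ is an anchor set if and only if $|\partial A|\ge D$ for every nonempty $A\subseteq V\setminus R$. This is equivalent to
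$$|\partial A|+|A\cap R|\ge D\quad\text{for every nonempty }A\subseteq V. \tag{4.1}$$
Indeed, if $A\not\subseteq R$ we use $\partial(A\setminus R)\subseteq\partial A\cup(A\cap R)$. If $A\subseteq R$, the left side is $|A\cup\partial A|>D$.

Fix an anchor set $R$ and put $F=V\setminus R$. Let $\mathcal A$ be the affine space of pairs $(P,T_R)$ of the following kind. The matrix $P\in\mathbb R^{F\times V}$ has row sums one and $p_{ij}=0$ for $j\notin J_i$, and $T_R=(\tau_r)_{r\in R}$ is arbitrary. When $I-P_{FF}$ is nonsingular, the equations
$$\tau_i=\sum_jp_{ij}\tau_j,\qquad i\in F, \tag{4.2}$$
extend $T_R$ to a configuration $T$ that depends rationally on $(P,T_R)$. The next lemma is the rubber band argument of Linial, Lovász and Wigderson [9], in the directed form of [3]. The undirected form is also the starting point of [6].

LEMMA 4.2. *On a dense subset of $\mathcal A$, the configuration (4.2) is defined and all $\Gamma_i$, $i\in F$, are nonsingular.*

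*Proof.* It suffices to show that each rational function $\det\Gamma_i$ is defined and nonzero somewhere on $\mathcal A$. Take $D$ paths from $i$ as in Definition 4.1, stopped when they first meet $R$. Let $Y$ consist of $R$ and the vertices of these paths other than $i$.

At an interior vertex of a path, put weight one on its successor. At a vertex outside $Y$, put weight one on a neighbor that is closer to $Y$ in $G$. The chosen arcs contain no cycle, so $P_{FF}$ is nilpotent. By (4.2), the second vertex of each path has the same position as its last vertex. If the $D$ last vertices are placed in affinely independent positions, then $\Gamma_i$ is nonsingular. □

DEFINITION 4.3. *A coloring $\chi:V\to\{0,\dots,d\}$ is* admissible *for $R$ if every vertex has a monochromatic path to $R$.*

A constant coloring is always admissible. For an admissible $\chi$ and $i\in F$, the set $J_i^\chi=\{j\in J_i:\chi(j)=\chi(i)\}$ is nonempty. Let $P^\chi\in\mathbb R^{F\times V}$ have the uniform distribution on $J_i^\chi$ as its $i$-th row. The corresponding random walk is absorbed in $R$ with probability one, so $I-P^\chi_{FF}$ is nonsingular.

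THEOREM 4.4. *Let $R$ be an anchor set and $\chi$ an admissible coloring. There is a sequence of configurations, with all $\Gamma_i$, $i\in F$, nonsingular, along which the LLE weights $W_{FV}$ converge to $P^\chi$.*

*Proof.* Let $\sigma_0,\dots,\sigma_d$ be the vertices of a simplex in $\mathbb R^d$, with barycentric coordinate functions $\ell_0,\dots,\ell_d$. Consider the point of $\mathcal A$ given by $P=P^\chi$ and $\tau_r=\sigma_{\chi(r)}$. There the solution of (4.2) is $\tau_j=\sigma_{\chi(j)}$ for all $j$. Approach this point through the dense set of Lemma 4.2. Then $P\to P^\chi$, and $\tau_j\to\sigma_{\chi(j)}$ by continuity.

Fix $i\in F$ and define
$$a_i=\frac1{|J_i^\chi|}\big(\ell_{\chi(i)}(\tau_j)\big)_{j\in J_i}.$$
Both $a_i$ and $p_i$ converge to the $i$-th row of $P^\chi$. Moreover $\Pi_ia_i=a_i$, and $p_i$ solves (2.1). By (2.3),
$$\|w_i-a_i\|_2=\|\Pi_i(p_i-a_i)\|_2\le\|p_i-a_i\|_2\to0 .$$
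So $w_i$ has the same limit. □

The matrices $\Gamma_i$ may become singular in the limit. This does no harm, because $\Pi_i$ has norm one however degenerate the neighborhood is.

**5. The Null Space of the Alignment Matrix.** This section has four parts: 1) we count the vertices of a minimal anchor set; 2) we identify this number with the dimension of the null space; 3) we compare LLE with LTSA; and 4) we give a criterion for a subset not to be recovered.

**5.1. Minimal anchor sets.** Define
$$\nu(G)=\max\Big\{\sum_{s=1}^q\big(D-|\partial A_s|\big):\ A_1,\dots,A_q\subseteq V\text{ nonempty and disjoint}\Big\}. \tag{5.1}$$
Taking the single set $V$ gives $\nu(G)\ge D$. We call a nonempty set $A$ *deficient* if $|\partial A|\le d$. Only deficient sets make a positive contribution to (5.1). The following uncrossing argument is standard for source location problems; cf. [10].

LEMMA 5.1. *Every anchor set that is minimal under inclusion has exactly $\nu(G)$ elements.*

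*Proof.* Summing (4.1) over disjoint sets gives $|R|\ge\nu(G)$. For the converse, the function
$$g(A)=|\partial A|+|A\cap R|=|A\cup\partial A|-|A\setminus R|$$
is submodular, and it is at least $D$ on nonempty sets. Call $A$ *tight* if $g(A)=D$. By submodularity, the union of two intersecting tight sets is tight. Hence the maximal tight sets are disjoint.

Each $r\in R$ lies in a tight set, since otherwise $R\setminus\{r\}$ would satisfy (4.1). Let $A_1,\dots,A_q$ be the maximal tight sets that meet $R$. Then
$$|R|=\sum_s|A_s\cap R|=\sum_s(D-|\partial A_s|)\le\nu(G).\qquad\square$$

Consequently $\nu(G)$ can be computed in polynomial time. Start with $R=V$ and delete vertices while an anchor set remains, testing Definition 4.1 by maximum flows.

**5.2. Necessary and sufficient conditions for recovery.**

THEOREM 5.2. *Let $T$ be generic and $|J_i|\ge d+1$ for all $i$. Then*
$$\dim\mathcal N(\Phi^{LLE})=\nu(G).$$
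*In particular, the following are equivalent:*

*1) $\mathcal N(\Phi^{LLE})=\operatorname{span}([e,T^T])$;*

*2) $G$ has an anchor set of $d+1$ vertices;*

*3) $\sum_{s=1}^q|\partial A_s|\ge(d+1)(q-1)$ for all disjoint nonempty sets $A_1,\dots,A_q$.*

*Proof.* The rows of $I-W$ indexed by a nonempty set $A$ are supported on $A\cup\partial A$. They annihilate the affine functions on this set, which form a space of dimension $D$. These rows therefore have rank at most $|A|+|\partial A|-D$. Apply this to a maximizing family in (5.1), and count one for each remaining row. We get $\operatorname{rank}(I-W)\le N-\nu(G)$.

Now let $R$ be a minimal anchor set and $F=V\setminus R$. By (2.2), $\det(I-W_{FF})$ is a rational function of $T$ with rational coefficients. By Theorem 4.4 with a constant coloring, it has a nonzero limit along some sequence. It is thus nonzero at generic $T$. Lemma 5.1 gives $\operatorname{rank}(I-W)\ge|F|=N-\nu(G)$.

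Each of the three conditions says that $\nu(G)=D$. □

Genericity cannot be replaced by general position.

EXAMPLE 3. Let $d=1$, and let $J_1,\dots,J_6$ be $\{2,4\}$, $\{3,6\}$, $\{1,5\}$, $\{5,6\}$, $\{4,6\}$, $\{4,5\}$. Then $\{5,6\}$ is an anchor set. At $\tau_i=i$, however, $[0,0,2,0,4,8]^T$ is a null vector that is not affine.

Theorem 5.2 also gives the exact cost of repairing a neighborhood graph.

COROLLARY 5.3. *For generic $T$, the least number of arcs that must be added to $G$ for LLE to recover $V$ is $\nu(G)-D$.*

*Proof.* A new arc lowers each sum in (5.1) by at most one, which gives the lower bound.

Suppose $\nu(G)>D$, and take $R,A_1,\dots,A_q$ from the proof of Lemma 5.1. If $A_s\cup\partial A_s=V$ for all $s$, then $\nu(G)=\sum_s(|A_s|-(N-D))\le D$, a contradiction. So there are $s$ and $j\notin A_s\cup\partial A_s$. Add an arc from some $r\in A_s\cap R$ to $j$. Every tight set containing $r$ lies in $A_s$ and gains the boundary vertex $j$. Thus $R\setminus\{r\}$ becomes an anchor set, and $\nu$ drops by one. □

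**5.3. Comparison with LTSA.** We use Whiteley's theorem [14] in its rank form; see [6, Remark 3.9] for the connection with alignment. For generic $T$, the rank of $\Phi^{LTSA}$ is the minimum, over all partitions of the sections into groups, of $\sum_s(n_s-D)$. Here $n_s$ is the number of points covered by the $s$-th group. In our notation this reads
$$\dim\mathcal N(\Phi^{LTSA})=\max\Big\{\sum_{s=1}^q\big(D-|\partial A_s|\big):\ A_1,\dots,A_q\text{ partition }V\Big\}. \tag{5.2}$$
Formulas (5.1) and (5.2) differ only in whether the sets must cover $V$. For LTSA, a set with a large boundary compensates for deficient sets. For LLE it can be left out of the sum.

COROLLARY 5.4. *Suppose that $T$ is generic, all $|J_i|\ge2D-1$, and the undirected graph underlying $G$ is $2D$-connected. Then LTSA recovers $V$.*

*Proof.* Take a partition with $q\ge2$, and put $U_s=A_s\cup\partial A_s$ and $U_s'=\bigcup_{s'\ne s}U_{s'}$. Every arc lies within $U_s$ or within $U_s'$. Hence $U_s\cap U_s'$ either separates the undirected graph or contains a whole section. In both cases it has at least $2D$ elements. If $m_j$ is the number of sets $U_s$ containing $j$, then
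$$\sum_s|\partial A_s|=\sum_j(m_j-1)\ge\frac12\sum_s|U_s\cap U_s'|\ge Dq .$$
So the maximum in (5.2) is $D$. □

**5.4. Subsets that are not recovered.** So far we have used only constant colorings. Other colorings show how far the unwanted null vectors extend.

THEOREM 5.5. *Let $T$ be generic, $R$ a minimal anchor set, and $\chi$ an admissible coloring. Suppose that the sets of anchors reachable from $i_1,\dots,i_q$ by monochromatic paths are pairwise disjoint. Then the values of a null vector of $\Phi^{LLE}$ at $i_1,\dots,i_q$ can be prescribed arbitrarily. If $q\ge d+2$, LLE recovers no set containing these vertices.*

*Proof.* The solutions of the equations of $(I-W)v=0$ indexed by $F$ form the range of
$$H=\begin{bmatrix}(I-W_{FF})^{-1}W_{FR}\\ I\end{bmatrix}.$$
This range contains $\mathcal N(\Phi^{LLE})$ and has dimension $|R|$. By Theorem 5.2 the two spaces are equal.

Along the sequence of Theorem 4.4, the $i$-th row of $H$ converges to the absorption distribution of the walk $P^\chi$ started at $i$. The limits of rows $i_1,\dots,i_q$ are probability vectors with disjoint supports. Some $q\times q$ minor of these rows is therefore a nonzero rational function of $T$, and the rows are independent at generic $T$. The last assertion follows because the affine functions have dimension $d+1$. □

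**6. The Number of Neighbors for Random Samples.** Let the parameter vectors be the points of a homogeneous Poisson process in a cube $\Lambda\subset\mathbb R^d$, with $n$ points on average. Let $J_i$ consist of the $k=\lfloor c\log n\rfloor$ points nearest to $\tau_i$. We write *whp* for "with probability tending to one as $n\to\infty$", with $c$ and $d$ fixed.

THEOREM 6.1. *For each $d\ge2$ there is a constant $c_d$, given by (6.1) and satisfying*
$$\frac1{d\log3}\le c_d\le\frac1{\log(2d+1)},$$
*with the following property. For every $c>0$ there is an $\varepsilon>0$ such that whp*

*1) LTSA recovers a set containing all but at most $n^{1-\varepsilon}$ points;*

*2) if $c>c_d$, LLE recovers the whole sample;*

*3) if $c<c_d$, LLE recovers no set of more than $n^{1-\varepsilon}$ points.*

The proof occupies sections 6.1–6.4. The reflection and discretization arguments in sections 6.2 and 6.3 adapt ideas that Balister, Bollobás, Sarkar and Walters [1, 2] developed for the connectivity of nearest neighbor graphs.

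We identify vertices with points and rescale so that the process has intensity $k$. Then $|\Lambda|=n/k$. Constants may depend on $c$ and $d$, but not on $n$.

**6.1. The backbone.** There are constants $0<r_0<b$ such that whp every ball of radius $r_0$ contains at most $k$ points, and every ball of radius $b$ centered in $\Lambda$ contains more than $k$ points. This follows from Poisson tail bounds and a union bound over a net of $O(n)$ centers. Thus points within distance $r_0$ are neighbors of each other, and every arc has length at most $b$.

Tile $\Lambda$ by congruent cubic *cells* of side $h$, where $r_0/(4\sqrt d)\le h\le r_0/(2\sqrt d)$. Two cells are *adjacent* if they share a facet. Points in the same cell or in adjacent cells are neighbors of each other.

Call a cell *sparse* if it has fewer than $D$ points. This has probability at most $n^{-3\varepsilon}$ for some $\varepsilon>0$. By Markov's inequality, whp there are at most $n^{1-2\varepsilon}$ sparse cells. Put $K=\lceil1/\varepsilon\rceil$ and $\Delta=b+2h$. By a union bound, whp no cube of side $2K(h+\Delta)$ contains $K$ sparse cells.

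Start with the sparse cells, and repeatedly replace two boxes at sup-norm distance at most $\Delta$ by their bounding box. A box formed from $j$ cells has sides at most $j(h+\Delta)$. No box is ever formed from $K$ or more cells, since the first such box would be formed from fewer than $2K$. We call the final boxes *holes*. Their diameters are bounded by a constant $L$, and their mutual distances exceed $\Delta$.

The cells outside the holes, and the points in those cells, form the *backbone*. Whp it has the following properties.

(B1) At most $O(kn^{1-2\varepsilon})=o(n^{1-\varepsilon})$ points lie outside the backbone.

(B2) No arc joins two holes. A path avoiding the backbone therefore stays in one hole.

(B3) Given a polygonal curve in $\Lambda$ between two backbone points, their cells are joined by a sequence of distinct, consecutively adjacent backbone cells within a bounded distance of the curve.

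For (B3), follow the curve, detour around each hole through the layer of cells surrounding it, and erase loops. The part of this layer in $\Lambda$ belongs to the backbone. It is connected because $d\ge2$ and no hole meets two opposite facets of $\Lambda$.

*Proof of Theorem 6.1, part 1.* The points of two adjacent backbone cells lie in a common section, so a null vector of $\Phi^{LTSA}$ is affine on them. Each backbone cell has at least $D$ points in general position, and these determine the affine function. By (B3), the function is the same on the entire backbone. Now apply (B1). □

**6.2. The threshold constant.** The threshold is determined by the most likely shape of a small deficient set. Such a set may lie near $t$ facets of the cube, so we consider the regions $O_t=[0,\infty)^t\times\mathbb R^{d-t}$, $0\le t\le d$.

DEFINITION 6.2. *A* profile *in $O_t$ consists of a bounded measurable function $\rho\ge0$ with nonempty compact essential support $S\subset O_t$ and, for each $x\in S$, an open ball $B_x$ centered at $x$ with $\int_{B_x}\rho\ge1$. The radii are required to be bounded. With $U=O_t\cap\bigcup_{x\in S}B_x$ and $\psi(u)=u\log u-u+1\ge0$, its* cost *is*
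$$\int_U\psi(\rho)=|U|+\int(\rho\log\rho-\rho).$$

Let $\gamma_t$ be the infimum of the costs of profiles in $O_t$, and set
$$c_d=\max_{0\le t<d}\frac{1-t/d}{\gamma_t}. \tag{6.1}$$

LEMMA 6.3. *We have $\gamma_0\le d\log3$, and $\gamma_t\ge\log(2d+1-t)$ for $0\le t\le d$.*

*Proof.* Let $S$ be a ball of radius $r$ and volume $3^{-d}$. Put $\rho=3^d$ on $S$, and give every $B_x$ radius $2r$. Then $|U|=1$, and the cost is $d\log3$.

For the lower bound, take any profile and let $B$ be the bounding box of $S$. At least $j=2d-t$ facets of $B$ have the property that reflecting $B$ in them gives a subset of $O_t$. Choose a point $x\in S$ on each of $j$ such facets, and reflect $B\cap B_x$ in that facet. The $j$ reflected sets lie in $U$, and up to null sets they are disjoint from each other and from $S$.

Let $m$ be the smallest of the $j$ volumes $|B\cap B_x|$. The reflected sets contribute at least $jm$ to the cost, which suffices if $m>1$. If $m\le1$, Jensen's inequality on the smallest set $B\cap B_x$ gives a further contribution of at least $m\psi(1/m)$. The total is then at least $(j+1)m-\log m-1\ge\log(j+1)$. □

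By concavity, $\log(2d+1-t)\ge(1-t/d)\log(2d+1)$. The bounds on $c_d$ in Theorem 6.1 follow.

**6.3. Recovery above the threshold.**

LEMMA 6.4. *If $c>c_d$, then whp no hole contains a deficient set.*

*Proof.* Tile $\Lambda$ by congruent *small cubes* of diameter $s\in[s_0/2,s_0]$, where the constant $s_0<r_0/3$ will be chosen later. Suppose that a hole contains a deficient set $A$. Let $t$ be the number of facets of $\Lambda$ within distance $b+r_0$ of $A$. Near $A$ we identify $\Lambda$ with $O_t$.

For $x\in A$, let $r_x\in(r_0,b]$ be the distance to its $k$-th neighbor. Let $U(u)$ be the intersection of $\Lambda$ with the union of the closed balls $B(x,r_x+u)$, $x\in A$. Then
$$|U(3s)\setminus U(-s)|\le Cs, \tag{6.2}$$
with $C$ independent of $s$. To see this, note that the $u$-neighborhood $Z_u$ of a bounded set $Z$ satisfies $|Z_{\lambda u}|\le\lambda^d|Z_u|$ for $\lambda\ge1$. For finite $Z$ this follows by scaling within each Voronoi cell, and the general case follows by approximation. Apply it to $Z=\bigcup_xB(x,r_x-r_0)$.

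Let $S$ be the union of the small cubes meeting $A$, and $U^-$ the union of those meeting $U(-s)$. Then $S\subseteq U^-\subseteq U(0)$. Every sample point of $U^-\setminus S$ belongs to $\partial A$, so there are at most $d$ of them. On each small cube $E\subseteq S$ put $\rho_0=n_E/(k|E|)$, where $n_E\le k$ is the number of its points. Put $\rho_0=0$ elsewhere.

For $x'\in S$, choose $x\in A$ in the same small cube, and let $B_{x'}$ have radius $r_x+2s$. Up to a null set, this ball contains every small cube that meets $A\cap B(x,r_x)$. Those cubes contain at least $k+1-d$ points. For large $k$, the function $(1+d/k)\rho_0$ and these balls therefore form a profile, with $U\subseteq U(3s)$. By (6.2),
$$\int_{U^-}\psi(\rho_0)\ge\gamma_t-Cs-o(1). \tag{6.3}$$

Now fix data $(S,U^-,(n_E))$ satisfying (6.3). The probability of the counts $n_E$ is at most $\exp(-k\int_S\psi(\rho_0))$. Independently, the probability of at most $d$ points in $U^-\setminus S$ is at most $k^{O(1)}\exp(-k|U^-\setminus S|)$. For a given $t$ there are at most $n^{1-t/d}k^{O(1)}$ choices of data. The probability that any of them occurs is at most
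$$\sum_{t=0}^dn^{1-t/d-c(\gamma_t-Cs_0)+o(1)}.$$
We have $c\gamma_t>1-t/d$ for all $t$, including $t=d$ by Lemma 6.3. So the sum tends to zero when $s_0$ is small. □

*Proof of Theorem 6.1, part 2.* If a deficient set avoids the backbone, then by (B2) its intersection with any hole that it meets is also deficient. Hence, by Lemma 6.4, every deficient set $A$ meets the backbone.

If $A$ has a point in a backbone cell, then all points of that cell and of the adjacent backbone cells lie in $A\cup\partial A$. Each of these cells has more than $|\partial A|$ points, so it contains a point of $A$. By (B3), $A$ contains all but at most $d$ backbone points. No two deficient sets are therefore disjoint, and $\nu(G)=D$. Theorem 5.2 completes the proof. □

**6.4. Failure below the threshold.** Choose any minimal anchor set $R$. We call a backbone point $y$ an *exit* if there is a path from $y$ to $R$ with no other backbone point. By (B2), such a path has bounded diameter.

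LEMMA 6.5. *If $c<c_d$, then for some $\theta>0$ there are whp at least $n^\theta$ exits.*

*Proof.* Let $t<d$ attain the maximum in (6.1). Since $c_d\ge1/(d\log3)$, we have $\gamma_t\le(d-t)\log3$. Choose a profile in $O_t$ whose cost $\gamma$ satisfies
$$c\gamma<1-t/d,\qquad \gamma<1.2(d-t).$$
We will realize this profile by a deficient set that can be entered from the backbone.

Let $r_1$ be the radius of a ball of unit volume, and let $z_0$ be a point of $S$ with largest last coordinate. Suppose that some $B_x$ extends a height $u$ above $z_0$ in that coordinate. Then it contains a half-ball of radius $u$ lying above $S$, and at least a fraction $2^{-t}$ of this half-ball lies in $O_t$. Hence
$$2^{-t-1}(u/r_1)^d\le\gamma<1.2\cdot2^{d-t-1},$$
which gives $u<2.2r_1$.

Let $z_j$ be the point at height $0.8jr_1$ directly above $z_0$, for $0\le j\le j_*$. Here $j_*\ge3$ is a constant with $(0.8j_*-1)r_1>L$. Let $Z_j=O_t\cap B(z_j,\zeta r_1)$, where $0<\zeta<0.02$. Then $Z_j$ misses $S$ for $j\ge1$, and misses $U$ for $j\ge3$. Put $U'=U\cup Z_1\cup Z_2$ and consider three events:

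(i) every $B_x\cap S$, $x\in S$, contains at least $k+1$ points, and $Z_0\cap S$ contains a point;

(ii) $Z_1$ and $Z_2$ contain exactly one point each, and $U'\setminus S$ contains no other point;

(iii) each $Z_j$, $j\ge3$, contains a point, and each $B(z_j,0.9r_1)\setminus U'$, $j\ge1$, contains at most $k-2$ points.

They concern disjoint regions and are independent. Event (iii) has probability $1-o(1)$. Event (ii) has probability at least $\exp(-k|U'\setminus S|)$ for large $k$.

For (i), change the intensity on $S$ to $(1+\zeta)k\rho$. Under the new law, (i) has probability $1-o(1)$, by the uniform law of large numbers for balls. Also, the log-likelihood ratio divided by $k$ converges in probability to $\int_S\psi((1+\zeta)\rho)$. So under the original law, (i) has probability at least $\exp(-k\int_S\psi((1+\zeta)\rho)-o(k))$.

For small $\zeta$, the three events thus hold together with probability at least $n^{-c\gamma'}$, for some $\gamma'$ with $c\gamma'<1-t/d$. We can place $n^{1-t/d-o(1)}$ disjoint copies of the construction along a face of $\Lambda$ of codimension $t$. For some $\theta>0$, whp at least $n^\theta$ of them succeed.

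In a successful copy, let $A$ be the set of points in $S$. By (i) and (ii), $|\partial A|\le2\le d$. Choose points $p_j\in Z_j$ with $p_0\in A$. For $j\ge1$, the ball $B(p_j,0.84r_1)$ contains $p_{j-1}$. It contains at most $k$ points outside $A$, counting $p_j$. Therefore $p_j$ has either $p_{j-1}$ or a point of $A$ as a neighbor.

This gives a path from $p_{j_*}$ to some $a\in A$. Its endpoints are more than $L$ apart, so it meets the backbone by (B2). If $a\notin R$, at most $d$ of the $D$ paths from $a$ to $R$ can leave $A$. We can therefore continue within $A$ to an anchor. The last backbone point on the resulting path is an exit. Different copies give different exits. □

*Proof of Theorem 6.1, part 3.* Assume that $T$ is generic and that the events of section 6.1 and Lemma 6.5 hold. Let $X$ be any set of more than $n^{1-\varepsilon}$ points, and put $q=d+2$. We construct a coloring to which Theorem 5.5 applies.

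*Step 1: separated routes from $X$ to exits.* Tile $\Lambda$ by congruent cubic *districts* with side between $M$ and $2M$, where $M$ is a large constant. Each district has $O(k)$ points. By (B1) and Lemma 6.5, we can choose $q^d+1$ backbone points of $X$ and $q^d+1$ exits, all lying in distinct districts no two of which touch.

The districts form a grid graph. If at most $q$ districts are removed, the coordinate layers containing no removed district have a connected union, because $d\ge2$. This union misses at most $q^d$ districts. It therefore contains a chosen point of $X$ and a chosen exit. By Menger's theorem, there are $q+1$ disjoint grid paths joining districts of chosen points $x_0,\dots,x_q$ to districts of chosen exits $y_0,\dots,y_q$.

Join $x_s$ to $y_s$ by the polygonal curve through the centers of the districts on its grid path. These curves are at mutual distance at least $M/2$. Apply (B3) to each curve, and choose one point in each cell obtained, beginning with $x_s$ and ending with $y_s$. This gives a path in $G$, which we continue from the exit $y_s$ to $R$ without meeting the backbone again. Let $Q_s$ be its vertex set.

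Each $Q_s$ lies within a distance of its curve that is bounded independently of $M$. We fix $M$ so that $Q_0,\dots,Q_q$ are at mutual distance more than $2(L+2b)$.

*Step 2: the coloring.* Put $Q=Q_1\cup\dots\cup Q_q$, leaving out $Q_0$. Color a vertex blue if it has a path to $R$ that avoids $Q$, and red otherwise.

This coloring is admissible. A blue vertex reaches $R$ through blue vertices. A vertex of $Q$ is red and reaches $R$ within $Q$. A path to $R$ from any other red vertex must meet $Q$, and it is red until it does.

Every backbone cell has at least $D\ge3$ points, of which at most one is in $Q$. Hence every backbone point outside $Q$ can reach $y_0$, and then $R$, while avoiding $Q$. So all red vertices outside $Q$ lie in holes.

By (B2), a red path that leaves $Q_s$ stays in a single hole until it meets $Q$ again. By the choice of $M$, it can return only to $Q_s$. Thus every red path from $x_s$ stays within distance $L+b$ of $Q_s$. The sets of anchors reached from $x_1,\dots,x_q$ by red paths are therefore disjoint. By Theorem 5.5, LLE does not recover $X$. □

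**6.5. The planar case.** For $d=2$ there is a range of $k$ in which the two methods have opposite outcomes.

COROLLARY 6.6. *In the setting of Theorem 6.1, let $d=2$ and $0.4125<c<1/\log9=0.4551\ldots$. Then whp LTSA recovers the whole sample, while LLE recovers no set of more than $n^{1-\varepsilon}$ points.*

*Proof.* Walters [13] proved that the undirected $k$-nearest neighbor graph in this model is connected whp when $k>0.4125\log n$. Falgas-Ravry and Walters [4] proved that if this graph is connected whp, then for fixed $s$ it becomes $s$-connected whp after $k$ is increased by $O(\log\log n)$. Taking $s=6$ and applying Corollary 5.4 gives the first assertion. The second follows from $c_2\ge1/\log9$. □

**7. Concluding Remarks.** For generic parameter vectors and at least $d+1$ neighbors per point, the dimension of the null space of the ideal LLE matrix depends only on the neighborhood graph. Exact recovery can be tested in polynomial time, and Corollary 5.3 gives the cheapest repair. For the random samples of section 6, keeping one relation per neighborhood has a global cost. Below the threshold, small deficient sets give LLE unwanted freedom on every large part of the sample.

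Several problems remain. We do not know $c_d$ in closed form, and we have not treated $c=c_d$ or $k=o(\log n)$. Theorem 6.1 shows that exact recovery fails below the threshold, but it does not measure the resulting distortion. Finally, it would be useful to extend Theorem 5.2 to local polynomial fits of higher degree and to Hessian LLE. Our proof moves the vectors $\varphi_i$ freely in an affine hyperplane, which is not possible when they contain higher powers of the parameters.
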